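\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proofof}[1]{\par\medskip\noindent{\bf Proof of #1:}}{\qed\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\tail}{\mathsf{tail}}
\newcommand{\NS}{\mathsf{NS}}
\newcommand{\yes}{\mathsf{yes}}
\newcommand{\no}{\mathsf{no}}
\newcommand{\sgn}{\mathsf{sgn}}
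\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{The quadratic cost of testing low-dimensional functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier $f:\R^n\to\{-1,1\}$ is a linear $k$-junta if it depends only on the projection of its input to some $k$-dimensional subspace. De, Mossel and Neeman showed that, over Gaussian space, $\poly(ks/\eps)$ queries suffice to distinguish between:
\begin{enumerate}
\item $f$ is a linear $k$-junta with surface area at most $s$,
\item $f$ is $\eps$-far from every linear $k$-junta.
\end{enumerate}
Their algorithms, including the gradient based PCA behind their robust tester, compare all pairs in a large sample of directions. Juntas on the Boolean cube, on the other hand, can be tested with about one query per relevant coordinate, up to a logarithm. We ask whether a cost per \emph{pair} of directions is inherent.

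We show that it is. As soon as $s/\eps\ge C\log k$, every tester needs $\Omega(k^2)$ queries, even if it is adaptive and has two-sided error. With $s=O(\log k)$, this is so even if it only has to reject functions that are $0.49$-far from all linear $100k$-juntas. Conversely, we give a non-adaptive tester with $k^2\cdot\poly(s/\eps)$ queries, which also tolerates a noise rate independent of $k$. Thus the exponent of $k$ is $2$ with or without adaptivity, whereas on the cube the two exponents are $1$ and $3/2$. The main step is to show that an adaptive algorithm which measures a matrix one row at a time is hindered by low-rank noise as much as by white noise.
\end{abstract}

\section{Introduction}

A function on $\{-1,1\}^n$ is a $k$-junta if $k$ of its coordinates determine it. When the inputs are real vectors and no basis is preferred, it is natural to replace the $k$ coordinates by $k$ linear forms, which gives the class of \emph{linear $k$-juntas}. Both classes can be tested with a number of queries that does not depend on $n$. In this paper we determine how much is lost, as a function of $k$, by not knowing the basis.

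\subsection{Junta Testing}

Fischer \emph{et al.}~\cite{FKRSS} tested $k$-juntas with $\tilde O(k^2/\eps)$ queries, and the quadratic dependence turned out to be unnecessary. For constant $\eps$, the query complexity is $\tilde\Theta(k)$ for adaptive testers~\cite{Bla09,CG} and $\tilde\Theta(k^{3/2})$ for non-adaptive ones~\cite{Bla08,CSTWX}. The adaptive tester of Blais discovers relevant (blocks of) coordinates one at a time, and each discovery costs only a binary search.

\subsection{Linear Junta Testing}

We equip $\R^n$ with the standard Gaussian measure $\gamma_n$ and set $\dist(f,g)=\Pr_{x\sim\gamma_n}[f(x)\ne g(x)]$. Some regularity is needed for testing to be possible at all, and the usual assumption is a bound $s$ on the Gaussian surface area. De, Mossel and Neeman~\cite{DMN19} gave a tester for linear $k$-juntas with $\poly(ks/\eps)$ queries, along with lower bounds in terms of $s$ for $k=1$. In~\cite{DMN21} they obtained a fully noise tolerant tester with $k^{\poly(s/\eps)}$ queries. Its first stage, \emph{gradient based PCA}, samples gradients of a smoothed version of $f$ and diagonalizes their Gram matrix. As analyzed there, it takes more than $k^2$ gradients and estimates the inner product of every pair to inverse polynomial accuracy.

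In explaining why PCA is needed, the authors of~\cite{DMN21} point to a difference from the cube: distinct coordinates are orthogonal, but distinct gradients can meet at any angle. One may wonder whether this complicates only the analysis. A single inner product is cheap to estimate, and an adaptive tester might decide whether each direction is new without comparing it to all the earlier ones. This leads to our question:
\begin{quote}
\emph{Can low dimensionality be tested at a small cost per direction, or must a tester pay for every pair of directions?}
\end{quote}
To our knowledge, no lower bound superlinear in $k$ was known for the noiseless problem, even for non-adaptive testers.

\subsection{Our Results: The exponent of $k$ is two}

Our main result is that the cost per pair cannot be avoided. This remains true when the tester is allowed any constant factor of slack in the dimension.

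\begin{theorem}\label{thm:lower}
For every integer $\ell\ge1$ and every $\alpha\in(0,1/2)$ there is a constant $C$ with the following property. Let $k\ge C$, $s\ge1$ and $0<\eps\le1/2-\alpha$ satisfy $s/\eps\ge C\log k$. Suppose that a randomized adaptive algorithm, given oracle access to $f:\R^n\to\{-1,1\}$, distinguishes with probability $2/3$ between the following cases:
\begin{enumerate}
\item $f$ is a linear $k$-junta with surface area at most $s$.
\item $\dist(f,g)\ge\eps$ for every linear $\ell k$-junta $g$.
\end{enumerate}
Then it makes at least $k^2/C$ queries. This holds already for some $n\le Ck$.
\end{theorem}

There is no noise in the first case and no surface area restriction in the second, so the theorem applies to the testing problems of both~\cite{DMN19} and~\cite{DMN21}. The hard functions are simple. For $\eps$ of order $1/\log k$ they can be taken to be decision trees of depth $\log_2k+O(1)$ with a halfspace at each node (Corollary~\ref{cor:trees}).

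Our second result matches the exponent, without adaptivity.

\begin{theorem}\label{thm:upper}
There is a non-adaptive algorithm \textsf{Quadratic-junta-test} which, given $k\ge1$, $s\ge1$, $\eps\in(0,1/2)$ and oracle access to $f:\R^n\to\{-1,1\}$, distinguishes with probability $2/3$ between the following cases:
\begin{enumerate}
\item $\dist(f,g)\le10^{-4}\eps^3/s^2$ for some linear $k$-junta $g$ with surface area at most $s$.
\item $\dist(f,g)\ge\eps$ for every linear $k$-junta $g$.
\end{enumerate}
Its query complexity is $k^2\cdot\poly(s/\eps)$.
\end{theorem}

This tester certifies only the dimension. Surface area can be tested separately, at a cost independent of $k$~\cite{Nee}.

Together, the theorems show that testing linear $k$-juntas has query complexity $\tilde\Theta(k^2)$ whenever $C\log k\le s/\eps\le\poly(\log k)$, and $k^{2+o(1)}$ whenever $C\log k\le s/\eps\le k^{o(1)}$. In this range, unlike on the cube, adaptivity does not change the exponent. We do not determine the optimal dependence on $s/\eps$, and our lower bound does not cover $s/\eps=o(\log k)$.

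\subsection{Techniques}

For Theorem~\ref{thm:upper}, we replace the Gram matrix of gradient based PCA by the table of derivatives of the smoothed function at $O(k)$ random points in $O(k)$ random directions. (Here $s$ and $\eps$ are regarded as constants.) We need only the distance of this table from rank $k$ in the normalized Frobenius norm, and for that it suffices to know each entry to constant accuracy.

For Theorem~\ref{thm:lower}, we encode an $n\times n$ matrix $A$, with $n=O(k)$, as a classifier. A few input coordinates select a row $a_i$, and the label is a function of $\langle a_i,y\rangle$, where $y$ is the rest of the input. A query thus makes one linear measurement of one row, and the tester has to decide whether $A$ has low rank. The argument has two parts.
\begin{enumerate}
\item[I.] \emph{White noise hides rank.} By matching $\log n$ moments, we construct a low-rank matrix $S_\yes$ and a high-rank matrix $S_\no$ that are indistinguishable after independent Gaussians are added to their entries. This holds even for an algorithm that sees every entry.
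\item[II.] \emph{Low-rank noise is as good as white noise.} White noise has full rank, so adding it destroys the yes-instance. Instead we add a random matrix of rank at most $k/4$. We show that any $o(k^2)$ adaptive row measurements of the result can be simulated from the matrix with white noise.
\end{enumerate}

\subsubsection*{Handling adaptivity.}
The simulation in part II breaks down if the algorithm finds a direction in which the low-rank noise is small. Such directions exist, and $O(k)$ bits of advice would be enough to locate one, so we cannot exclude this by counting bits. We must also use the restriction to rows: with arbitrary linear measurements, gradient descent would find such a direction at a cost of $O(k)$ per step.

We therefore study the posterior distribution of the noise. Because each query touches one row, the derivative of the log-likelihood is a matrix martingale of small operator norm (Lemma~\ref{lem:martingale}). Consequently, stretching the noise in any one direction hardly changes the likelihood. If the noise is unusually small in that direction, stretching increases its prior probability exponentially. Hence the posterior probability of being small is exponentially small, whichever direction the algorithm picks next (Lemma~\ref{lem:search}).

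\paragraph{Related work:}
Diakonikolas \emph{et al.}~\cite{DKKTZ} use gradient estimates to learn multi-index models, with a query complexity that grows with $n$. Testing the rank of a matrix from its entries is known to cost about $k^2$ queries~\cite{KS,BLWZ}. There the distance is the Hamming distance, which gives no control of the Euclidean distance that matters for classifiers, and the lower bounds we know of do not cover adaptive real linear measurements. Adaptive lower bounds for matrix-vector products, such as~\cite{BHSW}, are at most linear in the dimension. Closest in spirit is the nearly quadratic lower bound of Rademacher and Vempala~\cite{RV} for estimating volumes and determinants, which also exploits queries that act on rows separately. Their proof uses the independence of the rows, which fails for a low-rank matrix.

Several of our tools are borrowed. The derivative estimator is a variant of one in~\cite{DMN19}, and the analysis of sampling rows and then columns follows Frieze, Kannan and Vempala~\cite{FKV}. Part I combines moment matching, as used for support size~\cite{WY} and for matrix norms~\cite{LNW}, with the second moment calculation for spiked matrices~\cite{MRZ}; interpolating at squares is an idea of \v{S}palek~\cite{Spa}. Lemma~\ref{lem:martingale} uses the method of mixtures~\cite{PKL} and the Gaussian shift from the proof of the dual Sudakov inequality~\cite{LT}.

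\section{Preliminaries}

We write $|v|$ for the Euclidean norm, $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, and $d_{TV}$ for total variation distance. For a subspace $E$, we let $\Pi_E$ be the orthogonal projection onto $E$ and put $\calA_Ef(x)=\E_{z\sim\gamma_n}[f(\Pi_Ex+\Pi_{E^\perp}z)]$. A \emph{linear $k$-junta} is a measurable $\{-1,1\}$-valued function of $\Pi_Ex$, for some $E$ of dimension at most $k$.

\subsection{Surface area and noise}

The surface area of $f:\R^n\to\{-1,1\}$ is $\Gamma(f)=\liminf_{u\to0}\gamma_n(F_u\setminus F)/u$, where $F=f^{-1}(1)$ and $F_u$ is its $u$-neighborhood. For $t>0$ and independent $x,y\sim\gamma_n$, define
\[
f_x(y)=f\big(e^{-t}x+\sqrt{1-e^{-2t}}\,y\big),\qquad P_tf(x)=\E_y[f_x(y)],\qquad \NS_t(f)=\Pr[f(x)\ne f_x(y)].
\]
Let $h^{=j}$ be the degree $j$ part of the Hermite expansion of $h$. Recall that $P_th=\sum_je^{-tj}h^{=j}$ and $\E|\nabla h|^2=\sum_jj\|h^{=j}\|_2^2$.

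\begin{fact}\label{fact:gauss}
Let $f:\R^n\to\{-1,1\}$ and $t>0$.
\begin{enumerate}
\item (Ledoux~\cite{Led}) $\NS_t(f)\le2\sqrt t\,\Gamma(f)$.
\item (\cite[Lemma 9 and Proposition 11]{DMN19}) $f_x^{=1}(y)=\sqrt{e^{2t}-1}\,\langle\nabla P_tf(x),y\rangle$, and $|\nabla P_tf(x)|^2\le1/t$.
\item (Poincar\'e inequality) For $h=P_tf$ and any subspace $E$, $\|h-\calA_Eh\|_2^2\le\E|\Pi_{E^\perp}\nabla h|^2$.
\end{enumerate}
\end{fact}

\subsection{Useful results about random matrices}

A \emph{standard Gaussian matrix} is one with independent $\normal(0,1)$ entries.

\begin{fact}[\cite{DS}]\label{fact:singular}
Let $a\ge b$ and $u>0$. With probability at least $1-2e^{-u^2/2}$, all singular values of an $a\times b$ standard Gaussian matrix are within $\sqrt b+u$ of $\sqrt a$.
\end{fact}

\begin{lemma}\label{lem:spread}
For every $\alpha\in(0,1/2)$ there is $C_1\ge1$ such that the following holds. Let $n\ge C_1R$ and let $X$ be uniform on $[-1,1]^{n\times R}$. With probability tending to $1$ as $n\to\infty$, for every unit vector $v$, at most $\alpha n/4$ coordinates of $Xv$ have absolute value at most $\alpha/32$. In particular, the least singular value of $X$ is then at least $\alpha\sqrt n/64$.
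\end{lemma}

\begin{proof}
Each coordinate of $Xv$ is log-concave with variance $1/3$, so its density is at most $\sqrt3$~\cite[Lemma 5.5]{LV}. A row of $X$ therefore lies in the slab $\{x:|\langle x,v\rangle|\le\alpha/32\}$ with probability at most $\alpha/8$. Slabs in $\R^R$ have VC dimension $O(R)$. By the Vapnik--Chervonenkis inequality~\cite{VC}, if $C_1$ is large then with probability $1-e^{-\Omega_\alpha(n)}$ the fraction of rows in every slab is within $\alpha/8$ of its expectation.
\end{proof}

For a positive semidefinite matrix $M$, let $\tail_k(M)$ be the sum of all but its $k$ largest eigenvalues. Equivalently, $\tail_k(M)=\min_{\dim E\le k}\tr(\Pi_{E^\perp}M)$. For any matrix $H$, $\tail_k(HH^T)$ is the squared Frobenius distance from $H$ to the matrices of rank at most $k$.

\begin{lemma}\label{lem:sampling}
Let $z_1,\dots,z_m$ be i.i.d.\ vectors with $\E[z_1z_1^T]=M$ and $\E|z_1|^4\le\kappa^2$, and let $\hat M=\frac1m\sum_jz_jz_j^T$. Then $\E|\tail_k(\hat M)-\tail_k(M)|\le2\kappa\sqrt{k/m}$.
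\end{lemma}

\begin{proof}
Since $\|\Pi_E\|_F\le\sqrt k$, the difference is at most $|\tr(\hat M-M)|+\sqrt k\|\hat M-M\|_F$. Both $\tr(\hat M-M)$ and $\|\hat M-M\|_F$ have second moment at most $\kappa^2/m$.
\end{proof}

\section{Gradient based PCA with quadratically many queries}

Let $M_t(f)=\E_x[\nabla P_tf(x)\nabla P_tf(x)^T]$. This is the matrix whose principal components are used in~\cite{DMN21}. We deduce Theorem~\ref{thm:upper} from the following estimate of the variance left unexplained by $k$ components.

\begin{proposition}\label{prop:pca}
Given $t,\nu\in(0,1]$, the algorithm \textsf{Estimate-residual} of Figure~\ref{fig:alg} makes $O(k^2/(t\nu)^7)$ non-adaptive queries to $f$. With probability $0.9$, its output is within $\nu$ of $\tail_k(M_t(f))$.
\end{proposition}

\begin{figure}[tb]
\centering
\fbox{\begin{minipage}{0.93\linewidth}
\underline{\textsf{Inputs}}\quad Oracle access to $f:\R^n\to\{-1,1\}$, arity $k$, noise parameter $t$, accuracy $\nu$.

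\medskip
\underline{\textsf{Parameters}}\quad $\rho=\sqrt{t\nu/110}$, \quad $m=\lceil k/\rho^4\rceil$.

\medskip
\underline{\textsf{Algorithm}}
\begin{enumerate}
\item Sample $x_1,\dots,x_m,y_1,\dots,y_m\sim\gamma_n$ independently.
\item For each $i,j\in[m]$, let $Z_{ij}$ be the average, over $\lceil\rho^{-6}\rceil$ fresh samples $z\sim\gamma_n$, of
\[
\frac{f_{x_i}(\rho y_j+\sqrt{1-\rho^2}\,z)-f_{x_i}(-\rho y_j+\sqrt{1-\rho^2}\,z)}{2\rho\sqrt{e^{2t}-1}}.
\]
\item Let $\hat H=Z/m$ and output $\tail_k(\hat H\hat H^T)$.
\end{enumerate}
\end{minipage}}
\caption{The algorithm \textsf{Estimate-residual}}
\label{fig:alg}
\end{figure}

\begin{proofof}{Theorem~\ref{thm:upper}}
Let $t=(\eps/(16s))^2$ and $\Psi=2\NS_t(f)+\tail_k(M_t(f))$. We claim that $\Psi\le\eps/2$ in the first case and $\Psi\ge\eps$ in the second.

In the first case, let $g$ depend on the subspace $E$, and let $\delta=\dist(f,g)\le\eps t/20$. Then $\NS_t(f)\le2s\sqrt t+2\delta$ by Fact~\ref{fact:gauss}. Since $\Pi_{E^\perp}\nabla P_tg=0$,
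\[
\tail_k(M_t(f))\le\E|\nabla P_t(f-g)|^2\le\max_j(je^{-2tj})\cdot4\delta\le\delta/t.
\]
Hence $\Psi\le4s\sqrt t+5\delta/t\le\eps/2$.

For the second case, let $E$ attain the minimum defining $\tail_k(M_t(f))$, and let $g=\sgn(\calA_Ef)$. As $\calA_E$ is an orthogonal projection and $|\calA_Ef|\le1$,
\begin{align*}
2\,\dist(f,g)=1-\|\calA_Ef\|_1&\le\|f-\calA_Ef\|_2^2\le\|f-\calA_EP_tf\|_2^2\\
&\le2\|f-P_tf\|_2^2+2\|P_tf-\calA_EP_tf\|_2^2\le2\Psi.
\end{align*}
The last step uses $\|f-P_tf\|_2^2\le\E[f\cdot(f-P_tf)]=2\NS_t(f)$ and the Poincar\'e inequality. This proves the claim.

The algorithm \textsf{Quadratic-junta-test} estimates $2\NS_t(f)$ to within $\eps/10$ from $O(\eps^{-2})$ random pairs, and runs \textsf{Estimate-residual} with $\nu=\eps/10$. It accepts if the sum of the two estimates is at most $3\eps/4$.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:pca}}
The number of queries is $2m^2\lceil\rho^{-6}\rceil=O(k^2\rho^{-14})$. Let $D$ be the $m\times n$ matrix with rows $\nabla P_tf(x_i)/\sqrt m$, and let $H_{ij}=\langle\nabla P_tf(x_i),y_j\rangle/m$. We apply Lemma~\ref{lem:sampling} twice. First, $D^TD$ is an empirical version of $M_t(f)$, with $\kappa=1/t$. Second, given $D$, the matrix $HH^T=\frac1m\sum_j(Dy_j)(Dy_j)^T$ is an empirical version of $DD^T$, with $\E|Dy_j|^4\le3\|D\|_F^4\le3/t^2$. Since $D^TD$ and $DD^T$ have the same nonzero eigenvalues,
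\[
\E|\tail_k(HH^T)-\tail_k(M_t(f))|\le\frac6t\sqrt{k/m}\le6\rho^2/t.
\]

Next we compare $\hat H$ with $H$. Given $x_i$ and $y_j$, the variable $Z_{ij}$ has variance at most $\rho^4/t$ and mean
\[
(e^{2t}-1)^{-1/2}\sum_{l\text{ odd}}\rho^{l-1}f_{x_i}^{=l}(y_j).
\]
The term $l=1$ equals $mH_{ij}$ by Fact~\ref{fact:gauss}. The sum of the other terms has mean square at most $\rho^4/t$ over $y_j$. Thus $\E\|\hat H-H\|_F^2\le2\rho^4/t$. Also $\E\|H\|_F^2\le1/t$. The distance to the set of matrices of rank at most $k$ is $1$-Lipschitz, so
\[
\E|\tail_k(\hat H\hat H^T)-\tail_k(HH^T)|\le\E\big[\|\hat H-H\|_F(2\|H\|_F+\|\hat H-H\|_F)\big]\le5\rho^2/t.
\]
The total expected error is at most $11\rho^2/t=\nu/10$, and Markov's inequality completes the proof.
\end{proofof}

\section{Roadmap for proving Theorem~\ref{thm:lower}}

We now reduce Theorem~\ref{thm:lower} to a statement about matrices. From here on, $n$ denotes the size of a square matrix $A$, whose rows are $a_1,\dots,a_n$.

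\begin{definition}
A \emph{row tree} is a finite decision tree with accepting and rejecting leaves. Each internal node carries a query $(i,v)\in[n]\times\R^n$. On input $A$, the node receives the answer $\langle a_i,v\rangle$, and a Borel function of this answer selects one of its children.
\end{definition}

\begin{theorem}\label{thm:matrix}
For every integer $\ell\ge1$ and every $\alpha\in(0,1/2)$ there is $C_0$ such that, for all $k\ge C_0$, there are $n=2^p\le C_0k$ and random $n\times n$ matrices $A_\yes,A_\no$ with the following properties. Each of the first three holds with probability at least $0.99$.
\begin{enumerate}
\item $\|A_\yes\|_F\le C_0n$ and $\|A_\no\|_F\le C_0n$.
\item $\rank A_\yes\le3k/4$.
\item For every subspace $E\subset\R^n$ with $\dim E\le\ell k$, all but at most $\alpha n/2$ rows of $A_\no$ are at distance at least $\sqrt n/(C_0p)$ from $E$.
\item For every row tree of depth at most $k^2/C_0$, the probabilities of accepting $A_\yes$ and $A_\no$ differ by at most $0.01$.
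\end{enumerate}
\end{theorem}

\begin{proofof}{Theorem~\ref{thm:lower}}
Let $\beta=\eps/(1/2-\alpha)$, and let $\Omega\subseteq\R$ be a half-line of Gaussian measure $\beta$ (all of $\R$ if $\beta=1$). Identify the $n$ orthants of $\R^p$ with $[n]$, and let $i(x)$ be the orthant of $x$. Put $h=\alpha\sqrt n/(C_0p)$ and $\phi(u)=(-1)^{\lfloor u/h\rfloor}$. For $(x_0,x,y)\in\R\times\R^p\times\R^n$ define
\[
f_A(x_0,x,y)=\begin{cases}\phi(\langle a_{i(x)},y\rangle)&\text{if }x_0\in\Omega,\\1&\text{otherwise.}\end{cases}
\]

Suppose that $A$ satisfies Items 1 and 2. Then $f_A$ depends on at most $1+p+3k/4\le k$ linear forms. To bound its surface area, consider a point within distance $u$ of another point where $f_A$ takes the opposite value. One of the following must hold:
\begin{itemize}
\item $x_0$ is within $u$ of the endpoint of $\Omega$;
\item $x_0\in\Omega$ and some coordinate of $x$ is within $u$ of $0$;
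\item $x_0\in\Omega$, $a_{i(x)}\ne0$, and $\langle a_{i(x)},y\rangle$ is within $u|a_{i(x)}|$ of $h\mathbb Z$.
\end{itemize}
The standard Gaussian density on $\R$ is unimodal and bounded by $0.4$. So the $u$-neighborhood of a point has measure at most $0.8u$, and that of $w\mathbb Z$ has measure at most $2u(1/w+0.4)$. Since $\frac1n\sum_i|a_i|\le C_0\sqrt n$,
\[
\Gamma(f_A)\le0.8+\beta\big(p+1+2C_0\sqrt n/h\big)=0.8+O_{\ell,\alpha}(\eps\log k).
\]
This is at most $s$ when $C$ is large.

Suppose instead that $A$ satisfies Item 3. Any linear $\ell k$-junta $g$ is a function of $(x_0,x,\Pi_Ey)$ for some $E\subset\R^n$ with $\dim E\le\ell k$. Condition on these variables. If $x_0\in\Omega$ and $i(x)$ is not one of the exceptional rows, then $T=\langle a_{i(x)},y\rangle$ is Gaussian with standard deviation at least $h/\alpha$. As $\phi(T+h)=-\phi(T)$, we get $|\E\phi(T)|\le d_{TV}(T,T+h)\le\alpha$. Hence
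\[
\dist(f_A,g)\ge\beta\Big(1-\frac\alpha2\Big)\frac{1-\alpha}2\ge\eps.
\]

A correct algorithm therefore accepts $f_{A_\yes}$ with probability at least $0.98\cdot\frac23$, and accepts $f_{A_\no}$ with probability at most $\frac13+0.01$. Once its coins are fixed, an algorithm making $q$ queries to $f_A$ is a binary row tree of depth at most $q$. By Item 4, $q>k^2/C_0$.
\end{proofof}

\begin{corollary}\label{cor:trees}
There is a constant $C$ such that $\Omega(k^2)$ queries are needed to distinguish linear $k$-juntas from functions that are $1/(C\log k)$-far from all of them, even if $f$ is promised to be a decision tree of depth at most $\log_2k+C$ with a halfspace at each node.
\end{corollary}

\begin{proof}
Take $\ell=1$ and $\alpha=1/4$, and repeat the argument with $f_A(x,y)=\sgn\langle a_{i(x)},y\rangle$. If $a$ is at distance $w$ from $E$, then any predictor of $\sgn\langle a,y\rangle$ from $\Pi_Ey$ errs with probability at least $\frac1\pi\arcsin(w/|a|)$. By Items 1 and 3, at least $n/4$ rows of $A_\no$ have $w/|a_i|\ge1/(2C_0^2p)$.
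\end{proof}

\section{Proof of Theorem~\ref{thm:matrix}}

Throughout the rest of the paper, $G$ is an $n\times n$ standard Gaussian matrix independent of everything else, and $o(1)$ refers to $n\to\infty$. The following proposition, proved in Section~\ref{sec:mask}, is part II of our outline.

\begin{proposition}\label{prop:mask}
For every $K\ge1$ there are $\tau,\sigma\in(0,1)$ such that the following holds for all large $n$ and all integers $r\in[n/K,n]$. There is a random $n\times n$ matrix $N$ with $\rank N\le2r$ and $\E\|N\|_F^2\le10Kn^2$ such that, for all random matrices $S,S'$ independent of $N$ and every row tree of depth at most $\lfloor\tau n\rfloor^2$,
\[
\big|\Pr[S+N\text{ is accepted}]-\Pr[S'+N\text{ is accepted}]\big|\le d_{TV}(S+\sigma G,S'+\sigma G)+o(1).
\]
The $o(1)$ term depends only on $K$ and $n$.
\end{proposition}

\subsection{White noise hides rank}

\begin{lemma}\label{lem:moments}
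For every $\kappa\in(0,1)$ and integer $p\ge1$ there are probability measures $\mu_\yes,\mu_\no$ on $[0,1/2]$ whose even moments agree up to order $2p$, such that $\mu_\yes(\{0\})\ge1-4\kappa$ and $\mu_\no$ is supported on $[\sqrt\kappa/(2p),1/2]$.
\end{lemma}

\begin{proof}
By Lagrange interpolation, $Q(\kappa)=\sum_{j=0}^pc_jQ(j^2)$ for every polynomial $Q$ of degree at most $p$. Here $c_0=\prod_{i=1}^p(1-\kappa/i^2)>0$, and for $j\ge1$,
\[
|c_j|=\frac\kappa{j^2}\prod_{\substack{1\le i\le p\\i\ne j}}\frac{i^2-\kappa}{|i^2-j^2|}\le\frac\kappa{j^2}\cdot\frac{2(p!)^2}{(p-j)!\,(p+j)!}\le\frac{2\kappa}{j^2}.
\]
The positive measures $\sum_{c_j>0}c_j\delta_{j^2}$ and $\delta_\kappa+\sum_{c_j<0}|c_j|\delta_{j^2}$ thus have the same moments of orders $0,\dots,p$. Their common mass is at least $1$. The first has mass at most $4\kappa$ outside $0$, and the second is supported on $[\kappa,p^2]$. Normalize both and push them forward by $x\mapsto\sqrt x/(2p)$.
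\end{proof}

Given $R$, let $X$ and $Y$ be independent and uniform on $[-1,1]^{n\times R}$. Let $\Lambda$ be an independent $R\times R$ diagonal matrix with i.i.d.\ diagonal entries. We write $S_\yes$ or $S_\no$ for the matrix $X\Lambda Y^T/\sqrt n$, according to whether these entries have law $\mu_\yes$ or $\mu_\no$.

\begin{lemma}\label{lem:white}
$d_{TV}(S_\yes+G,S_\no+G)\le R\cdot4^{-p}$.
\end{lemma}

\begin{proof}
Each of $S_\yes$ and $S_\no$ is a sum of $R$ independent terms of the form $\lambda xy^T/\sqrt n$. Adding an independent matrix cannot increase total variation distance. By exchanging one term at a time, it is therefore enough to treat $R=1$.

Let $L_S$ be the density of $S+G$ with respect to the law of $G$. For fixed matrices $S$ and $S'$ we have $\E[L_S(G)L_{S'}(G)]=\exp\langle S,S'\rangle$. Averaging over $S,S'$ and expanding the exponential gives
\[
\|L_{S_\yes}-L_{S_\no}\|_2^2=\sum_{j\ge0}\frac{(\E_{\mu_\yes}\lambda^j-\E_{\mu_\no}\lambda^j)^2}{j!}\bigg(\E\Big[\Big(\frac{\langle x,x'\rangle}{\sqrt n}\Big)^j\Big]\bigg)^2,
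\]
where $x,x'$ are independent and uniform on $[-1,1]^n$. Now $\langle x,x'\rangle$ is a sum of $n$ independent symmetric variables bounded by $1$. So the last expectation vanishes for odd $j$, and for even $j$ it is at most $(j-1)!!\le\sqrt{j!}$. The even terms with $j\le2p$ vanish by Lemma~\ref{lem:moments}. The sum is thus at most $\sum_{j>2p}4^{-j}\le4^{-2p}$, and its square root bounds the total variation distance.
\end{proof}

\subsection{Proof of the theorem}

\begin{proofof}{Theorem~\ref{thm:matrix}}
Set $R=(\ell+2)k$, $\kappa=1/(16(\ell+2))$ and $r=\lfloor k/8\rfloor$. Let $n=2^p$ be the least power of two that is at least $C_1R$, with $C_1$ from Lemma~\ref{lem:spread}. For large $k$, Proposition~\ref{prop:mask} applies with $K=18C_1(\ell+2)$ and provides $\tau$, $\sigma$ and $N$. Define
\[
A_\yes=\sigma S_\yes+N,\qquad A_\no=\sigma S_\no+N.
\]
Both matrices have expected squared Frobenius norm $O(Kn^2)$, which gives Item 1. In the yes case, the number of nonzero entries of $\Lambda$ is binomial with mean at most $4\kappa R=k/4$, so it is at most $k/2$ with probability $1-o(1)$. As $\rank N\le k/4$, this gives Item 2. Item 4 follows from Proposition~\ref{prop:mask} and Lemma~\ref{lem:white}, because $R\cdot4^{-p}\le1/n$.

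For Item 3, assume that $X$ and $Y$ both satisfy the conclusion of Lemma~\ref{lem:spread}, and let $\dim E\le\ell k$. The column space of $Y$ has dimension $R$. It therefore contains orthonormal vectors $z_1,\dots,z_k$ that are orthogonal to $E$ and to all rows of $N$. For each $j$,
\[
A_\no z_j=\sigma Xw_j,\qquad\text{where }w_j=\frac{\Lambda Y^Tz_j}{\sqrt n}\text{ satisfies }|w_j|\ge\frac{\sqrt\kappa}{2p}\cdot\frac\alpha{64}.
\]
Put $c=\sigma\alpha^2\sqrt\kappa/4096$. By the property of $X$, for each $j$ at most $\alpha n/4$ rows satisfy $|\langle a_i,z_j\rangle|\le c/p$. Hence at most $\alpha n/2$ rows satisfy this for more than $k/2$ values of $j$. Every other row has squared distance at least $\sum_j\langle a_i,z_j\rangle^2\ge kc^2/(2p^2)$ from $E$. Since $n=O_{\ell,\alpha}(k)$, Item 3 holds for large enough $C_0$.
\end{proofof}

\section{Low-rank noise and adaptive row queries}\label{sec:mask}

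It remains to prove Proposition~\ref{prop:mask}. Write $d=\lfloor\tau n\rfloor$ and consider a row tree of depth at most $d^2$. At any point of its execution, let $V_i$ be the span of the vectors queried so far in row $i$. Call row $i$ \emph{light} if it has received at most $d$ queries, and \emph{heavy} otherwise. There are never more than $d$ heavy rows.

Let $U$ be an $n\times r$ standard Gaussian matrix, and let $W$ be an independent $r\times n$ matrix with i.i.d.\ $\normal(0,1/r)$ entries.

\begin{definition}
A query $(i,v)$ is \emph{bad} if, once it is included, row $i$ is still light and $V_i$ contains a unit vector $v'$ with $|Wv'|<1/2$.
\end{definition}

Whether the query at a given node is bad depends only on $W$. The proposition follows from the next lemma.

\begin{lemma}\label{lem:search}
For every $K\ge1$, every sufficiently small $\tau>0$ and all $r\in[n/K,n]$, a row tree of depth at most $d^2$ run on $UW$ reaches a bad query with probability $o(1)$. The bound is uniform over $r$ and over trees.
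\end{lemma}

\begin{proofof}{Proposition~\ref{prop:mask}}
Fix an $r\times n$ matrix $Z$ such that $\|Z\|\le3\sqrt K$, and $|Zc|\ge|c|/2$ for every $c$ with at most $d$ nonzero coordinates. If $\tau$ is small, a matrix distributed like $W$ has these properties with high probability, by Fact~\ref{fact:singular} and a union bound over the $\binom nd$ supports. Let $G'$ be an independent $r\times n$ standard Gaussian matrix, and put
\[
N=UW+Z^TG',\qquad\sigma=\frac1{16\sqrt K}.
\]
Then $\rank N\le2r$ and $\E\|N\|_F^2=n^2+n\|Z\|_F^2\le10Kn^2$. The first summand of $N$ will supply the noise in the light rows, and the second in the heavy rows.

Given $W$, prune the tree so that it stops and rejects instead of making a bad query. For fixed $S$ and $G'$, a row tree run on $S+N$ is a row tree run on $UW$ with shifted answers. So by Lemma~\ref{lem:search}, pruning changes the acceptance probability by $o(1)$.

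Now fix $W$. Then $N$ is a centered Gaussian matrix, and for any matrix $L$ the variance of $\langle L,N\rangle$ is
\[
\calC(L)=\|LW^T\|_F^2+\|ZL\|_F^2.
\]
Identify a query $(i,v)$ with the matrix that has $v$ in row $i$ and zeros elsewhere. Consider a path of the pruned tree, and let $L$ be in the span of its queries. Write $L=L'+L''$, where $L'$ is supported on the rows that are light at the end of the path and $L''$ on the heavy rows. Row $i$ of $L$ lies in $V_i$ and no query on the path is bad, so
\[
\|L'\|_F\le2\|LW^T\|_F\le2\sqrt{\calC(L)}.
\]
Every column of $L''$ has at most $d$ nonzero entries, so
\[
\|L''\|_F\le2\|ZL''\|_F\le2\|ZL\|_F+6\sqrt K\|L'\|_F\le14\sqrt{K\calC(L)}.
\]
It follows that the quadratic form $\calC(L)-\sigma^2\|L\|_F^2$ is positive semidefinite on the span of the queries of each path.

We can therefore attach a random variable $\zeta_o$ to every internal node $o$, so that along each path these variables are centered and jointly Gaussian with covariance given by this form. Indeed, starting from the root, draw each $\zeta_o$ from its conditional law given the values at the ancestors of $o$. Take these variables independent of $S$ and $G$.

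Now run the pruned tree, answering the query $L$ at node $o$ by $\langle L,S+\sigma G\rangle+\zeta_o$. For fixed $S$, the answers along any fixed path have the same joint law as the true answers $\langle L,S+N\rangle$. A leaf is reached exactly when the answers along its path lie in prescribed sets, so every leaf has the same probability in the two runs. Thus the pruned tree accepts $S+N$ with probability $\E[\psi_W(S+\sigma G)]$, for a $[0,1]$-valued function $\psi_W$ that does not depend on $S$. The same holds for $S'$, and averaging over $W$ proves the proposition.
\end{proofof}

\subsection{A martingale bound}

The proof of Lemma~\ref{lem:search} needs a bound on an operator norm. A union bound over the unit sphere would be too expensive, and we avoid it by using that each summand has low rank.

\begin{lemma}\label{lem:martingale}
For every $\eta\in(0,1]$ the following holds for all sufficiently small $\tau>0$. Let $\xi_1,\dots,\xi_q$ be standard Gaussians adapted to a filtration $(\mathcal F_j)$, with $\xi_j$ independent of $\mathcal F_{j-1}$. Let $(i_j,e_j)\in[n]\times\R^n$ be $\mathcal F_{j-1}$-measurable, and put
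\[
b_i=\sum_{j:\,i_j=i}\xi_je_j,\qquad B_i=\sum_{j:\,i_j=i}e_je_j^T.
\]
Suppose that always $\|B_i\|\le4$ and $\rank B_i\le\tau n$ for all $i$. Then, with probability $1-e^{-\Omega_\eta(n)}$,
\[
\Big\|\sum_{i\in J}(b_ib_i^T-B_i)\Big\|\le\eta n\qquad\text{for all }J\subseteq[n]\text{ with }|J|\ge(1-\tau)n.
\]
\end{lemma}

\begin{proof}
For $v\in\R^n$ write $X_i=\langle b_i,v\rangle$, $\omega_i=v^TB_iv$ and $Q_J(v)=\sum_{i\in J}(X_i^2-\omega_i)$. Call $v$ \emph{moderate} if $\omega_i\le16$ for all $i$.

First fix $v$ and $J$. Let $\theta=\pm\eta/1024$ and consider
\[
M=\prod_{i\in J}(1+\theta\omega_i)^{-1/2}\exp\Big(\frac{\theta X_i^2}{2(1+\theta\omega_i)}\Big)
\]
as a process in time, stopped just before some $\omega_i$ would exceed $16$. A step replaces one pair $(X_i,\omega_i)$ by $(X_i+a\xi,\omega_i+a^2)$, where $a$ is known in advance. The identity
\[
\E_\xi\,e^{\lambda(X+a\xi)^2/2}=(1-\lambda a^2)^{-1/2}\exp\Big(\frac{\lambda X^2}{2(1-\lambda a^2)}\Big),\qquad\text{with }\lambda=\frac\theta{1+\theta(\omega_i+a^2)},
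\]
shows that $M$ is a martingale with mean $1$. If $v$ is moderate, the process is never stopped. Using $\log(1+x)\le x$ and the fact that $\theta/(1+\theta\omega)$ decreases in $\omega$, we then have
\[
2\log M\ge\frac\theta{1+16\theta}\sum_{i\in J}X_i^2-\theta\sum_{i\in J}\omega_i\ge\frac{\theta Q_J(v)-256\theta^2n}{1+16\theta}.
\]
If also $|Q_J(v)|>\eta n/2$, this gives $\log M\ge cn$ for one of the two signs of $\theta$, where $c=2^{-14}\eta^2$. By Markov's inequality, that has probability at most $2e^{-cn}$.

Let $\calB$ be the random set of moderate vectors $v$ such that $|Q_J(v)|>\eta n/2$ for some $J$ of size at least $(1-\tau)n$. For small $\tau$ there are at most $e^{cn/4}$ such sets $J$, so $\Pr[v\in\calB]\le2e^{-3cn/4}$ for every fixed $v$. Let $z\sim\normal(0,\frac4{cn}I_n)$ be independent of the process. By Fubini's theorem and Markov's inequality, with probability at least $1-2e^{-cn/4}$ the outcome of the process satisfies
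\[
\Pr_z[z\in\calB]\le e^{-cn/2}.
\]

Fix such an outcome and any unit vector $v$. The density of $v\pm z$ with respect to the law of $z$ has second moment $e^{cn/4}$. By Cauchy--Schwarz, $\Pr_z[v\pm z\in\calB]\le e^{-cn/8}$. Moreover, if $\tau\le c/8$, a chi-square tail bound shows that with probability $1-o(1)$ the projection of $z$ onto the range of each $B_i$ has length at most $1$. In that event $z$, $v+z$ and $v-z$ are all moderate. So for large $n$ there is a $z$ for which all three vectors are moderate and lie outside $\calB$. By the parallelogram law,
\[
|Q_J(v)|=\tfrac12\big|Q_J(v+z)+Q_J(v-z)-2Q_J(z)\big|\le\eta n.\qedhere
\]
\end{proof}

\subsection{Bad queries are unlikely}

\begin{proofof}{Lemma~\ref{lem:search}}
Set $\delta=10^{-5}K^{-2}$ and $\eta=1/(200K^2)$. Take $\tau$ small enough for Lemma~\ref{lem:martingale}, and small enough that
\begin{equation}\label{eq:tau}
d\le r/10\qquad\text{and}\qquad(45\sqrt K)^d\le e^{\delta r/8}.
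\end{equation}
Let $u_i$ be the rows of $U$ and let $\Sigma=W^TW$. Given $W$, the rows $a_i=W^Tu_i$ of $UW$ are independent with law $\normal(0,\Sigma)$.

At any node, let $J$ be the set of rows that are light after the queries already answered. For $i\in J$, put $y_i=\Pi_{V_i}a_i$ and let $\Sigma_i$ be the operator $\Pi_{V_i}\Sigma\Pi_{V_i}$ on $V_i$. It is almost surely invertible, since $d\le r$. Define $B_i=\Sigma_i^{-1}$, extended by zero on $V_i^\perp$, and $b_i=B_iy_i$. Call the node \emph{regular} if
\begin{equation}\label{eq:regular}
\|W\|\le3\sqrt K,\qquad\Sigma_i\succeq\tfrac14I\ \text{ for all }i\in J,\qquad\Big\|\sum_{i\in J}(b_ib_i^T-B_i)\Big\|\le\eta n.
\end{equation}

\medskip\noindent\emph{Step 1: with probability $1-o(1)$, every node reached before a bad query has been answered is regular.}
The first condition in~\eqref{eq:regular} holds with probability $1-o(1)$ by Fact~\ref{fact:singular}. The second holds because no earlier query was bad.

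For the third, condition on $W$. Within each row, apply Gram--Schmidt to the successive query vectors, using the inner product $v^T\Sigma v'$. If the $j$th query is to row $i_j$, let $e_j$ be the resulting vector and let $\xi_j=\langle a_{i_j},e_j\rangle$. If instead that query is linearly dependent on earlier ones in its row, or leaves its row heavy, or comes at or after a bad query, put $e_j=0$ and let $\xi_j$ be a fresh Gaussian. In all cases $\xi_j$ is a standard Gaussian independent of the past. As long as no bad query has been answered, the sums in Lemma~\ref{lem:martingale} equal our $b_i$ and $B_i$ for every light row. The hypotheses of that lemma hold, and $|J|\ge n-d$. Apply it at each of the at most $d^2$ times and take a union bound.

\medskip\noindent\emph{Step 2: the posterior at a node.}
Fix a node whose query leaves its row light, and let $V$ be the span of that row's queries, including the new one. The set $J$ and the subspaces $V$ and $V_i$ are now deterministic. Let $\calD$ consist of the pairs $(u_i,a_i)$ for $i\notin J$ and the vectors $y_i$ for $i\in J$. These data determine all the answers on the path to the node, and hence whether the node is reached.

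Let $\Pi$ be the projection of $\R^r$ onto the orthogonal complement of $\{u_i:i\notin J\}$. Its rank is at least $0.9r$. The data of the heavy rows determine $(I-\Pi)W$ and leave $\Pi W$ Gaussian. Given these data and $W$, the vectors $y_i\sim\normal(0,\Sigma_i)$ are independent. By Bayes' rule, the conditional density of $\Pi W$ given $\calD$ is proportional to
\[
\pi(W)=\exp\Big(-\frac r2\|\Pi W\|_F^2+\sum_{i\in J}g_i(\Sigma)\Big),\qquad g_i(\Sigma)=-\tfrac12\log\det\Sigma_i-\tfrac12y_i^T\Sigma_i^{-1}y_i.
\]
Note that once $\calD$ is fixed, \eqref{eq:regular} is a condition on $W$ alone.

\medskip\noindent\emph{Step 3: stretching one direction.}
Fix a unit vector $v$. We claim that
\begin{equation}\label{eq:small}
\Pr\big[\eqref{eq:regular}\text{ holds and }|Wv|^2\le\tfrac12\ \big|\ \calD\big]\le e^{-\delta r/4}.
\end{equation}
Consider the invertible linear map
\[
W\mapsto W'=W+\delta xv^T,\qquad\text{where }x=\Pi Wv.
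\]
It fixes $(I-\Pi)W$ and multiplies $\Pi W$ on the right by $I+\delta vv^T$. Its Jacobian is therefore $(1+\delta)^{\rank\Pi}\ge e^{0.89\delta r}$.

Suppose that $W$ belongs to the event in~\eqref{eq:small}. Then $|x|^2\le1/2$, so
\begin{equation}\label{eq:prior}
\frac r2\big(\|\Pi W'\|_F^2-\|\Pi W\|_F^2\big)=\frac r2(2\delta+\delta^2)|x|^2\le0.51\delta r.
\end{equation}
The matrix $\Sigma$ changes by $\Delta=\delta(W^Txv^T+vx^TW)+\delta^2|x|^2vv^T$. This has rank at most $2$, and $\|\Delta\|\le7\sqrt K\delta\le1/8$. Let $\Delta_i$ be its compression to $V_i$, so that $\Sigma_i+\Delta_i\succeq\frac18I$. By concavity,
\[
\log\det(\Sigma_i+\Delta_i)-\log\det\Sigma_i\le\tr(B_i\Delta).
\]
Also, the identity
\[
(\Sigma_i+\Delta_i)^{-1}=\Sigma_i^{-1}-\Sigma_i^{-1}\Delta_i\Sigma_i^{-1}+\Sigma_i^{-1}\Delta_i(\Sigma_i+\Delta_i)^{-1}\Delta_i\Sigma_i^{-1}
\]
gives
\[
y_i^T(\Sigma_i+\Delta_i)^{-1}y_i-y_i^T\Sigma_i^{-1}y_i\le-b_i^T\Delta b_i+8|\Delta b_i|^2.
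\]
By~\eqref{eq:regular} we have $\|\sum_{i\in J}b_ib_i^T\|\le4n+\eta n\le5n$. Summing over $i\in J$ and using $n\le Kr$,
\begin{align}
\sum_{i\in J}\big(g_i(\Sigma+\Delta)-g_i(\Sigma)\big)
&\ge\frac12\tr\Big(\Delta\sum_{i\in J}(b_ib_i^T-B_i)\Big)-4\tr\Big(\Delta^2\sum_{i\in J}b_ib_i^T\Big)\nonumber\\
&\ge-\eta n\|\Delta\|-40n\|\Delta\|^2\ \ge\ -0.06\delta r.\label{eq:likelihood}
\end{align}
Together, \eqref{eq:prior} and~\eqref{eq:likelihood} show that $\pi(W')\ge e^{-0.57\delta r}\pi(W)$. Taking the Jacobian into account, the image of the event in~\eqref{eq:small} has conditional probability at least $e^{\delta r/4}$ times that of the event itself. The image has probability at most $1$, which proves~\eqref{eq:small}.

\medskip\noindent\emph{Step 4: conclusion.}
The unit sphere of $V$ has a $1/(15\sqrt K)$-net with at most $(45\sqrt K)^d$ points. If the node is regular and its query is bad, then some point $v$ of the net satisfies $|Wv|\le\frac12+\frac15$, and so $|Wv|^2\le\frac12$. By~\eqref{eq:small} and~\eqref{eq:tau}, this has probability at most $e^{-\delta r/8}$ given $\calD$. Since $\calD$ determines whether the node is reached,
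\[
\Pr[\text{the node is reached, is regular, and has a bad query}]\le e^{-\delta r/8}\Pr[\text{the node is reached}].
\]
An execution visits at most $d^2$ internal nodes, so the sum over all nodes is at most $d^2e^{-\delta r/8}=o(1)$. By Step 1, the probability that the first bad query occurs at a node that is not regular is also $o(1)$. This proves the lemma, and with it Theorem~\ref{thm:lower}.
\end{proofof}

\begin{thebibliography}{99}

\bibitem{BLWZ} M.-F. Balcan, Y. Li, D. Woodruff, and H. Zhang. Testing matrix rank, optimally. In \emph{SODA}, 2019.

\bibitem{Bla08} E. Blais. Improved bounds for testing juntas. In \emph{RANDOM}, 2008.

\bibitem{Bla09} E. Blais. Testing juntas nearly optimally. In \emph{STOC}, 2009.

\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In \emph{COLT}, 2020.

\bibitem{CSTWX} X. Chen, R. Servedio, L.-Y. Tan, E. Waingarten, and J. Xie. Settling the query complexity of non-adaptive junta testing. In \emph{CCC}, 2017.

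\bibitem{CG} H. Chockler and D. Gutfreund. A lower bound for testing juntas. \emph{Information Processing Letters}, 90(6), 2004.

\bibitem{DS} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume 1, 2001.

\bibitem{DMN19} A. De, E. Mossel, and J. Neeman. Is your function low-dimensional? In \emph{COLT}, 2019. Full version: arXiv:1806.10057.

\bibitem{DMN21} A. De, E. Mossel, and J. Neeman. Robust testing of low-dimensional functions. In \emph{STOC}, 2021. arXiv:2004.11642.

\bibitem{PKL} V. de la Pe\~na, M. Klass, and T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Annals of Probability}, 32(3), 2004.

\bibitem{DKKTZ} I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, and N. Zarifis. Agnostically learning multi-index models with queries. In \emph{FOCS}, 2024. arXiv:2312.16616.

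\bibitem{FKRSS} E. Fischer, G. Kindler, D. Ron, S. Safra, and A. Samorodnitsky. Testing juntas. \emph{Journal of Computer and System Sciences}, 68(4), 2004.

\bibitem{FKV} A. Frieze, R. Kannan, and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. \emph{Journal of the ACM}, 51(6), 2004.

\bibitem{KS} R. Krauthgamer and O. Sasson. Property testing of data dimensionality. In \emph{SODA}, 2003.

\bibitem{Led} M. Ledoux. Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. \emph{Bulletin des Sciences Math\'ematiques}, 118, 1994.

\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{LNW} Y. Li, H. Nguyen, and D. Woodruff. On sketching matrix norms and the top singular vector. In \emph{SODA}, 2014.

\bibitem{LV} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30(3), 2007.

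\bibitem{MRZ} A. Montanari, D. Reichman, and O. Zeitouni. On the limitation of spectral methods: from the Gaussian hidden clique problem to rank-one perturbations of Gaussian tensors. In \emph{NIPS}, 2015.

\bibitem{Nee} J. Neeman. Testing surface area with arbitrary accuracy. In \emph{STOC}, 2014.

\bibitem{RV} L. Rademacher and S. Vempala. Dispersion of mass and the complexity of randomized geometric algorithms. \emph{Advances in Mathematics}, 219(3), 2008.

\bibitem{Spa} R. \v{S}palek. A dual polynomial for OR. arXiv:0803.4516, 2008.

\bibitem{VC} V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and its Applications}, 16(2), 1971.

\bibitem{WY} Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics}, 47(2), 2019.

\end{thebibliography}
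\end{document}
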